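# On Reconnecting the Loss Landscape of Adversarial Training: How Far the Budget Must Be Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

Minima of the adversarial loss have been observed to be less well connected than those of the vanilla loss. We ask whether lowering the adversarial budget temporarily, as periodic scheduling does, reconnects them, and how far it must be lowered. For ReLU networks with one hidden layer and $N$ training points in dimension $d\ge2$, the worst-case answer is a factor $\Theta(N)$. For every dataset and every $\eta<\epsilon/(N+1)$, at all sufficiently large widths, any two networks robust at budget $\epsilon$ are joined by a path of networks robust at budget $\eta$. Conversely, there are well-separated datasets on which this fails for $\eta=C\epsilon/N$ at arbitrarily large widths, where $C$ is an absolute constant. The positive result extends to binary classifiers with two hidden layers. At any depth, dividing the budget by $Nm_1+1$ removes all barriers of any convex loss, provided that distinct inputs are at least $\epsilon$ apart, the first layer has width $m_1\ge N(d+3)$, and the other hidden layers have width at least $2N$. The results need no bound on the weights. They concern the existence of paths, not the trajectories of gradient descent.

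## 1 Introduction

Overparameterization simplifies the vanilla loss landscape. Once the width is comparable to the number of training points, spurious valleys disappear and sublevel sets become connected [14, 16]. The proofs use one fact: restricted to $N$ points, at most $N$ neurons are linearly independent, so the others can be moved freely.

Adversarial training [13] replaces each point with a ball, on which arbitrarily many ReLU neurons can be linearly independent. The argument therefore breaks down at every positive budget. Liu et al. [12] found experimentally that the conclusion is also in doubt: the larger the budget, the less flat the curves they could find between independently trained models. In the same paper, motivated by warmup and ensembling, they proposed *periodic adversarial scheduling* (PAS), which repeatedly resets the budget and raises it again.

We study the link between these two observations. When the budget is scheduled, a path between two models may pass through smaller budgets. A reset to zero returns to the vanilla landscape, but gives up all robustness on the way. Can a fixed fraction of the robustness be kept, whatever the weights of the two models? If so, does that fraction approach one as the network gets wider?

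**Contributions.** 1) For one hidden layer, we prove that a reset to any $\eta<\epsilon/(N+1)$ joins every sufficiently wide network to every narrow one without a loss barrier. The same reset reconnects wide binary classifiers with two hidden layers on robustly separable data. 2) For any depth, and for explicit widths linear in $N$, we give a sufficient reset that depends neither on the depth nor on the weights. 3) We prove that the factor $N$ is optimal for one hidden layer, up to a constant. We construct arbitrarily wide $\epsilon$-robust networks in which no neuron can be switched off along any path that stays robust at budget $C\epsilon/N$.

**Notation and Terminology.** The dataset is $\{(\mathbf x_i,y_i)\}_{i=1}^N$ with $\mathbf x_i\in\mathbb R^d$. We fix an $l_p$ norm $\|\cdot\|$, $1\le p\le\infty$, with dual norm $\|\cdot\|_*$. The closed ball of radius $\epsilon$ around $\mathbf x$ is $\mathcal S_\epsilon(\mathbf x)$.

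The model $f_\theta$ is fully connected, with activation $\sigma(z)=\max(z,0)$, hidden widths $m_1,\dots,m_D$, and biases in all layers. For a real-valued loss $\ell$ that is convex in the logits, such as cross-entropy,
$$\mathcal L_\epsilon(\theta)=\frac1N\sum_{i=1}^N\max_{\mathbf x'\in\mathcal S_\epsilon(\mathbf x_i)}\ell(f_\theta(\mathbf x'),y_i).$$
Binary classifiers have one logit and labels $\pm1$. A network is *$\epsilon$-robust* if it classifies all of every $\mathcal S_\epsilon(\mathbf x_i)$ correctly, without ties. A neuron is *idle* if all its outgoing weights are zero, and *working* otherwise.

Throughout, $0<\eta<\epsilon$. We say that **a reset to $\eta$ joins $\theta$ and $\theta'$** if a continuous path $\theta(s)$ between them satisfies
$$\mathcal L_\eta(\theta(s))\le\max\{\mathcal L_\epsilon(\theta),\mathcal L_\epsilon(\theta')\}\quad\text{for all }s.\tag{1}$$

## 2 Related Work

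**Adversarial Robustness.** Increasing the strength of the attack during training is a common heuristic [4, 9], and PAS [12] makes the increase periodic. Zhao et al. [18] study robustness along connecting paths experimentally. Gao et al. [7] prove convergence of adversarial training for very wide networks near their initialization, which does not address the global landscape. We are not aware of an earlier theorem relating a budget schedule to connectivity.

**Loss Landscape of Neural Networks.** Connectivity of trained models was observed in [5, 8]. Exact results for finite samples appear in [14, 16]. For general distributions, Freeman and Bruna [6] and Baturin [2] obtain barriers that decay with the width, under control of the weights. In the other direction, Venturi et al. [16] construct spurious valleys using a distribution that depends on the width. Zimmermann et al. [19] find spurious local minima at all widths of at least three for a fixed planar teacher. Our question differs from these because it compares the landscapes at two budgets.

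We use several known ideas. Neurons whose sign is constant on a ball are called stable in verification [17], and merging linearly dependent stable neurons is a form of lossless compression [15]. The path between two networks that each occupy half of every layer is due to Kuditipudi et al. [11]. We also use Ball's plank theorem [1]. The cancelling kinks in our lower bound are related to switching components in discrete tomography [10] and to the obstructions to ridge interpolation in [3]. The new ingredients are a shift that converts spare budget into stable neurons, and a rigid construction whose tolerance does not depend on the width.

## 3 Theoretical Analysis

We begin with shallow networks, turn to arbitrary depth, and then give the lower bound. Proofs are deferred to the appendices.

### 3.1 Shallow Networks

Call a first-layer neuron *stable* if it is affine on each $\mathcal S_\eta(\mathbf x_i)$. Stable neurons span a space of dimension at most $N(d+1)$ on these balls, so the vanilla argument applies to them.

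Lowering the budget need not make any neuron stable, since a kink can pass through a training point. It does, however, allow the whole network to be translated, and a suitable translation moves many kinks off the smaller balls.

**Proposition 1.** *Let $\eta<\epsilon/(N+1)$ and $\beta=N\eta/(\epsilon-\eta)<1$. From any $\theta$, at any depth, there is a path with $\mathcal L_\eta\le\mathcal L_\epsilon(\theta)$ to a network with at least $(1-\beta)^dm_1$ stable neurons. If $\eta\le\epsilon/(Nm_1+1)$, all $m_1$ first-layer neurons can be made stable.*

**Theorem 1.** *Let $\eta<\epsilon/(N+1)$, let $m_0\ge1$, and suppose that*
$$m_1\ge(1-\beta)^{-d}\,\big(N(d+1)+m_0\big).\tag{2}$$

*(a) With one hidden layer, a reset to $\eta$ joins every network to every network with at most $m_0$ working neurons.*

*(b) Consider two hidden layers with $m_2\ge4$, binary labels and the logistic loss. If some one-hidden-layer network of width $m_0$ is $\eta$-robust, then a reset to $\eta$ joins any two networks.*

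The condition on $\eta$ involves neither the width nor the dimension. The width in (2) is exponential in $d$ for fixed $\beta$. If $\eta\le\epsilon/(2Nd+1)$, then $\beta\le1/(2d)$, and $m_1\ge2N(d+1)+2m_0$ suffices.

### 3.2 Networks of Arbitrary Depth

A neuron in a later layer can change sign many times inside one ball, so we do not try to make it stable by a shift. Instead, once the entire first layer is stable, we contract the image of each ball to a point. The remaining layers then face a vanilla problem.

**Theorem 2.** *Let $\rho$ be the smallest distance between distinct inputs. Suppose that $m_1\ge N(d+3)$, that $m_l\ge2N$ for $2\le l\le D$, and that*
$$\eta\le\min\Big\{\frac{\epsilon}{Nm_1+1},\ \frac{\rho}{N^2}\Big\}.$$
*Then a reset to $\eta$ joins any two networks.*

The labels are arbitrary, and the data need not be robustly separable. If $\rho\ge\epsilon$, the first term attains the minimum.

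### 3.3 A Matching Lower Bound

One might expect that more width allows a smaller reduction of the budget. In the worst case, it does not.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $d\ge2$, $\epsilon>0$, $N>C$ and $m>C$, there are a binary dataset of $N$ points and two one-hidden-layer networks $\theta,\theta'$ of width $m$ such that:*

1. *The inputs are at least $10\epsilon$ apart, and the dataset depends on $m$ only through $m\bmod4$.*
2. *Both networks are $\epsilon$-robust, and $\theta'$ has at most $C$ working neurons.*
3. *On every path of $(C\epsilon/N)$-robust networks that starts at $\theta$, all $m$ neurons remain working. In particular, no such path reaches $\theta'$ or any permutation of it.*

The kinks of $\theta$ form a lattice of lines that cancel in pairs along five vertical pieces of the decision boundary. The lattice becomes geometrically finer towards its middle, so arbitrarily many neurons fit into a fixed region. Any robust network near $\theta$ must reproduce each cancellation approximately. These relations force it to be a similar lattice, with a relative error that is independent of the scale. Hence a path can never leave the family of such lattices.

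## 4 Periodic Adversarial Scheduling

One period of a schedule is a path $(\theta(s),e(s))$ of parameters and budgets, with $e(0)=e(1)=\epsilon$ and $e(s)\ge\eta$. The loss $\mathcal L_e$ is nondecreasing in $e$. So (1) holds exactly when some period leads from $\theta$ to $\theta'$ without the current loss $\mathcal L_{e(s)}(\theta(s))$ exceeding its larger endpoint value: lower the budget, move, and raise it again.

For one hidden layer and a dataset that admits an $\epsilon$-robust network, define the *critical budget* $\eta^*$. It is the supremum of those $\eta$ for which, at all sufficiently large widths, any two $\epsilon$-robust networks are joined by a path of $\eta$-robust networks.

**Corollary 1.** *For $d\ge2$ and $N>C$,*
$$\frac{\epsilon}{N+1}\ \le\ \inf\eta^*\ \le\ \frac{C\epsilon}{N},$$
*where the infimum is over such datasets of size $N$.*

*Proof.* Fix one $\epsilon$-robust network, and let $m_0$ be its width. Scaling up the output layer brings the cross-entropy of any $\epsilon$-robust network below $(\log2)/N$. Moreover, $\mathcal L_\eta<(\log2)/N$ implies $\eta$-robustness. Theorem 1(a) therefore joins all sufficiently wide $\epsilon$-robust networks to the fixed one, padded with idle neurons. The upper bound is Theorem 3. ∎

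Theorem 1(a) also gives an escape from suboptimal valleys. Suppose the loss is bounded below, and choose a network whose $\mathcal L_\epsilon$ is within any given tolerance of the infimum over all widths. At every sufficiently large width, one period leads to it from any worse network, and the loss never exceeds its starting value.

## 5 Discussion

**Model capacity.** For one hidden layer, width and scheduling play complementary roles. Below the budget $\epsilon/(N+1)$, enough width always restores connectivity. Above $C\epsilon/N$, there are datasets on which no width threshold does. The experiments in [12] reset the budget to zero, which is on the safe side for every $N$.

**Architecture.** Our lower bound is for one hidden layer only. With three or more hidden layers, we do not know whether the dependence on $m_1$ in Theorem 2 is necessary.

**Training dynamics.** We do not show that gradient descent follows our paths, or that it reaches the networks of Theorem 3 from a random initialization. Those networks have weights that grow with the width, which is consistent with the norm-dependent bounds in [2, 6]. We have not optimized $C$.

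## 6 Conclusion

A temporary reduction of the adversarial budget restores the connectivity that overparameterization provides in vanilla training, while keeping a fraction of the robustness that is independent of the weights. For wide networks with one hidden layer, the largest fraction that can be guaranteed on all datasets of size $N$ is $\Theta(1/N)$.

## A Proofs of the Positive Results

Let $X=\bigcup_i\mathcal S_\eta(\mathbf x_i)$. Three continuous moves leave the output on $X$ unchanged.

- **Loading.** The incoming weights and bias of an idle neuron can be changed arbitrarily.
- **Merging.** If some neurons of one layer span a space of dimension $k$ on $X$, all but $k$ of them can be made idle. Express them in a basis chosen among them, and interpolate the outgoing weights linearly. The next preactivations do not change on $X$.
- **Relocating.** Load a copy of a working neuron into an idle slot, and transfer the outgoing weights linearly. With one idle slot, this realizes any rearrangement of a layer.

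Also, $\mathcal L_\eta$ is convex in the output layer, being an average of maxima of convex functions.

We use the following form of the plank theorem [1]. *If $\psi_1,\dots,\psi_k$ are norm-one linear functionals on a finite-dimensional real normed space and $c_1,\dots,c_k\in\mathbb R$, then some $\mathbf v$ in the closed unit ball satisfies $|\psi_j(\mathbf v)-c_j|\ge1/k$ for all $j$.*

### A.1 Proof of Proposition 1

Put $R=\epsilon-\eta$. For $\|\boldsymbol\xi\|\le R$, the networks $\mathbf x\mapsto f_\theta(\mathbf x+s\boldsymbol\xi)$, $0\le s\le1$, form a path on which only the first-layer biases change. The triangle inequality gives $\mathcal L_\eta\le\mathcal L_\epsilon(\theta)$ along it.

A neuron $\sigma(\mathbf w^T\mathbf x+b)$ with $\mathbf w=0$ is stable. Otherwise we may assume $\|\mathbf w\|_*=1$, and the neuron is stable after the shift if
$$|\mathbf w^T\boldsymbol\xi+\mathbf w^T\mathbf x_i+b|\ge\eta\quad\text{for all }i.\tag{3}$$
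If $R\ge Nm_1\eta$, the plank theorem gives one $\boldsymbol\xi$ that satisfies (3) for all neurons. This proves the second claim.

For the first, draw $\boldsymbol\xi$ uniformly from the ball $B$ of radius $R$. Condition (3) excludes a set of values of $\mathbf w^T\boldsymbol\xi$ of length at most $2N\eta=2\beta R$. The density of $\mathbf w^T\boldsymbol\xi$ is even, and by the Brunn–Minkowski inequality it is nonincreasing on $[0,\infty)$. So (3) has probability at least $P(|\mathbf w^T\boldsymbol\xi|\ge\beta R)$.

Choose $\mathbf v\in B$ with $\mathbf w^T\mathbf v=R$. The set $\beta\mathbf v+(1-\beta)(B\cap\{\mathbf w^T\boldsymbol\xi\ge0\})$ lies in $B\cap\{\mathbf w^T\boldsymbol\xi\ge\beta R\}$ and has relative volume $(1-\beta)^d/2$. Adding its reflection shows that (3) has probability at least $(1-\beta)^d$. Linearity of expectation finishes the proof. ∎

### A.2 Proof of Theorem 1

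Apply Proposition 1 and merge the stable neurons. By (2), at least $m_0$ first-layer neurons are now idle.

**(a)** Load the working neurons of the target $\theta'$ into these slots. Interpolate the output layer linearly until the network computes $f_{\theta'}$. By convexity,
$$\mathcal L_\eta\le\max\{\mathcal L_\epsilon(\theta),\mathcal L_\eta(\theta')\}$$
along the way, and $\mathcal L_\eta(\theta')\le\mathcal L_\epsilon(\theta')$. Since $m_1>m_0$, relocating and loading lead to $\theta'$ itself.

**(b)** Load the neurons of an $\eta$-robust one-hidden-layer network $g$. By compactness, $y_ig\ge\kappa$ on $\mathcal S_\eta(\mathbf x_i)$ for all $i$ and some $\kappa>0$. Write the current network as $c+\sum_ja_j\sigma(u_j)$, where $u_j$ are the second-layer preactivations. Let $s_j=\operatorname{sign}a_j$, with $s_j=1$ if $a_j=0$. The architecture can represent
$$f_{t,\lambda}=c+\sum_ja_j\,\sigma(\lambda u_j+ts_jg).$$

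First keep $\lambda=1$ and increase $t$ from zero. The margin at each point of $X$ is nondecreasing.

For large $t$ and all $\lambda\in[0,1]$, neuron $j$ is active exactly on the balls with label $s_j$. Fix a label $y$. If some $a_j\ne0$ has sign $y$, the margins on that class tend to infinity with $t$, uniformly in $\lambda$. Otherwise $f_{t,\lambda}=c$ on that class, independently of $\lambda$. So for large $t$ we can decrease $\lambda$ to zero while every margin stays at least its value under $f_{0,1}$.

Every second-layer neuron now equals $t\sigma(\pm g)$. Merge them into two, load $\sigma(g)$ and $\sigma(-g)$ into two other slots, and interpolate the output to $K(\sigma(g)-\sigma(-g))=Kg$. Here $K$ is so large that $\mathcal L_\eta(Kg)$ is below the positive right side of (1). After relocating and loading, both $\theta$ and $\theta'$ arrive at the same parameters. ∎

### A.3 Proof of Theorem 2

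By Proposition 1, make all first-layer neurons stable. Merging leaves at least $2N$ of them idle. Let $\mathbf u(\mathbf x)$ be the vector of preactivations of the next layer. It is affine on each $\mathcal S_\eta(\mathbf x_i)$.

Apply the plank theorem in the dual space to the fewer than $N^2/2$ normalized differences of distinct inputs. It gives $\mathbf w$ with $\|\mathbf w\|_*\le1$ and
$$|\mathbf w^T(\mathbf x_i-\mathbf x_k)|>2\rho/N^2\ge2\eta\qquad(\mathbf x_i\ne\mathbf x_k).$$
Thus distinct balls project onto disjoint closed intervals. Two neurons form a step across each gap between consecutive intervals. Load these at most $2N-2$ neurons. Together with the next bias, they represent a function $\bar{\mathbf u}$ that equals $\mathbf u(\mathbf x_i)$ on all of $\mathcal S_\eta(\mathbf x_i)$.

Interpolate the next layer's weights and biases from $\mathbf u$ to $\bar{\mathbf u}$. For $\mathbf x\in\mathcal S_\eta(\mathbf x_i)$,
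$$(1-s)\mathbf u(\mathbf x)+s\bar{\mathbf u}(\mathbf x)=\mathbf u\big((1-s)\mathbf x+s\mathbf x_i\big).$$
Every output on this ball is an earlier output on the same ball, so $\mathcal L_\eta$ does not increase.

At the end, the first layer has at most $2N\le m_1/2$ working neurons. All later neurons are constant on each ball, so merging leaves at most $N\le m_l/2$ working in layer $l$.

Do the same for $\theta'$, and finish as in [11]. Relocate the two networks into disjoint sets of slots in each layer, with all unused parameters zero. Starting from the first network, write in the hidden parameters of the second, which does not affect the output. Interpolate the output layer, and then erase the hidden parameters of the first. Convexity gives (1). ∎

## B Proof of Theorem 3

We work in the plane, where $(x,y)$ now denote coordinates. The *columns* are the lines $x=i$ for $i\in I=\{-2,\dots,2\}$.

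We choose three absolute constants in order: a large $M$, a small $\delta$, and a large integer $n$. Put $\tau=n^{-1/2}$. Constants in $O(\cdot)$ may depend on $M$, but not on $\delta$, $n$, $N$ or the width. Estimates for affine functions of $x$ are uniform on $|x|\le3$.

### B.1 The Network

**A regular lattice.** Let $T\ge4n+2$ be even, let $s_t=(-1)^t$, and define
$$\varphi_t(x,z)=\sigma(z-s_tx)-\sigma(z),\qquad Q(x,y)=\sum_{t=1}^T\varphi_t(x,y-t).$$
For $|x|\le3$, $\varphi_t$ equals $0$ if $z\le-3$, and equals $-s_tx$ if $z\ge3$.

For each $i\in I$, the map $t\mapsto t+s_ti$ is a bijection of $\mathbb Z$. Listing the image of the positive integers gives, for $y\le T-2$,
$$
\begin{aligned}
Q(-1,y)=Q(0,y)&=0,\\
Q(-2,y)=Q(1,y)&=\sigma(y)-\sigma(y-1),\\
Q(2,y)&=\sigma(y+1)-\sigma(y-2).
\end{aligned}
$$
With $q_i=i(i+1)/2$, it follows that
$$Q(i,y)\le q_i\ \text{ for }y\le T-2,\qquad\text{with equality for }2\le y\le T-2.\tag{4}$$
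The identities $\sigma(-z)=\sigma(z)-z$ and $\sum_ts_t=0$ give $Q(x,T+1-y)=Q(x,y)$.

**Compressing the lattice.** Set
$$\lambda_t=\omega^{\max\{0,\ \min(t,T-t)-n\}},\qquad y_1=1,\qquad y_{t+1}=y_t+\lambda_t,$$
where $\omega\in(0,1)$ is chosen so that $\sum_{t<T}\lambda_t=4n$. This is possible because the sum runs from $2n$ to $T-1$ as $\omega$ runs from $0$ to $1$. The sum is at most $2n+2\omega/(1-\omega)$, so $\omega\ge n/(n+1)$. Hence $|\lambda_{t+1}/\lambda_t-1|\le1/n$.

**Base and lids.** Let $(M_{-2},\dots,M_2)=M(2,-1,1,-1,1)$. Let $F$ be the continuous function whose five consecutive affine pieces are $M_i(x-i)-q_i$. For large $M$, its kinks $k_1<\dots<k_4$ lie between the columns, at distance more than $0.3$ from them. It uses four neurons, which we call the *base*:
$$F(x)=\text{const}-3M\sigma(x-k_1)+2M\sigma(x-k_2)-2M\sigma(k_3-x)+2M\sigma(x-k_4).$$
For $r\in\{0,1,2,3\}$, define
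$$f(x,y)=F(x)+\sum_{t=1}^T\varphi_t\Big(x,\frac{y-y_t}{\lambda_t}\Big)-\sum_{j=0}^r\sigma(10.5-j-y)-\sigma(y-4n+8.5).\tag{5}$$
We call the last $r+2$ neurons *lids*. The width is $m=2T+6+r$, and every sufficiently large $m$ has this form.

**The decision boundary.** Split the heights $[-4,4n+6]$ into the *middle zone* $[10.5,\,4n-8.5]$ and two *end zones*. For $|x|\le3$, the lattice sum in (5) equals $Q$ in the bottom zone. In the top zone it equals the mirror image of $Q$ under $y\mapsto4n+2-y$. So $f$ does not depend on $T$ in the end zones.

In the middle zone, let $y_t\le y<y_{t+1}$ and $z=(y-y_t)/\lambda_t$. If $|k-t|\le6$, then $(y-y_k)/\lambda_k=t+z-k+O(1/n)$. All other terms take their limiting values $0$ or $-s_kx$. Thus the lattice sum is $Q(x,t+z)+O(1/n)$, and (4) gives
$$f(i,y)=O(1/n)\quad\text{in the middle zone}.\tag{6}$$

Since the $s_k$ alternate, $|\partial_x(f-F)|\le14$ for $|x|\le3$. In the end zones, $f-F$ and its $y$-derivative are also bounded by absolute constants. We can therefore fix $M$ so that the following hold.

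- On $|x-i|\le1/4$, the derivative $\partial_xf$ has the sign of $M_i$ and magnitude at least $M/2$.
- In the end zones, $f(\cdot,y)$ has a unique zero $\gamma_i(y)$ in this interval, with $|\gamma_i(y)-i|\le1/8$. There $|\partial_yf|\le|\partial_xf|/2$.

Put $\gamma_i(y)=i$ in the middle zone. Then $\gamma_i$ is piecewise linear, $\frac12$-Lipschitz and independent of $T$. Outside the middle zone, (4) and the lids give $f(i,y)<0$, so $\gamma_i(y)\ne i$ there.

### B.2 The Dataset

Let $\epsilon=\tau/8$ and $\eta=20(4n+8)/N$, with $N$ so large that $\eta<\epsilon$. Consider the ten curves
$$x=\gamma_i(y)\pm\tau,\qquad-3\le y\le4n+5,$$
labelled $\pm\operatorname{sign}M_i$. Distribute $N$ points over them so that, on each curve, the heights include both endpoints and have gaps at most $\eta$. Move each point horizontally by at most $\eta/(2n)$, so that all abscissae are distinct.

The square of half-side $\epsilon$ around a data point stays at horizontal distance between $\tau/2$ and $2\tau$ from the graph of $\gamma_i$. By (6) and the lower bound on $|\partial_xf|$, the network $f$ classifies these squares correctly, for large $n$ and every $T$.

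Call a continuous function $g$ *admissible* if it has the correct strict sign on the vertical segment of half-length $\eta$ around each data point. An admissible $g$ has two properties for each $i\in I$.

**(Z1)** For every $y\in[-3,4n+5]$, it has a zero $(x,y)$ with $|x-\gamma_i(y)|\le2\tau$.

**(Z2)** For every affine $h$ with $10.6\le h\le4n-8.6$ on $[-3,3]$, it has a zero $(x,h(x))$ with $|x-i|\le2\tau$.

In both cases the line in question meets a segment of each label, and the intermediate value theorem applies. For (Z2), choose the data point whose height is nearest to $h(i\pm\tau)$. The heights differ by at most $\eta/2$. The slope of $h$ is at most $n$ in magnitude, so the horizontal displacement adds at most $\eta/2$.

### B.3 Rigidity

Let $g$ be a width-$m$ network, with neurons indexed as in (5). Up to affine functions, write its base neurons as $c\,\sigma(x-k(y))$ and its other neurons as $c\,\sigma(y-h(x))$, with $k$ and $h$ affine. We call $c$ the *weight*, and $k$ or $h$ the *line*. Write the $t$-th lattice pair as
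$$a_t\,\sigma(y-S_t(x))+b_t\,\sigma(y-H_t(x)),\qquad\mu_t=H_{t+1}(0)-H_t(0).$$
For $f$ itself, $H_t=y_t$, $S_t=y_t+s_t\lambda_tx$ and $a_t=-b_t=1/\lambda_t$.

Let $U$ be the open set of parameters for which this representation exists, all weights are nonzero with the same signs as in $f$, and all $\mu_t$ are positive. For $g\in U$, multiply $g$ by the positive number that makes its first base weight equal to that of $f$. Then define $\operatorname{dev}(g)$ as the largest of the following quantities.

1. For base neurons: the differences from $f$ in weight, and in line over $y\in[-4,4n+6]$.
2. For the lids and the pairs with $t\le20$ or $t>T-20$: the differences from $f$ in weight, and in line over $|x|\le3$.
3. For $|x|\le3$ and all $t$ for which they are defined:
$$\Big|\frac{H_{t+1}-H_t}{\mu_t}-1\Big|,\quad\Big|\frac{S_t-H_t}{\mu_t}-s_tx\Big|,\quad\Big|\frac{\mu_{t+1}}{\mu_t}-1\Big|,\quad|\mu_ta_t-1|,\quad|\mu_tb_t+1|.$$

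The function $\operatorname{dev}$ is continuous on $U$, and $\operatorname{dev}(f)\le1/n$.

**Lemma 1.** *There is an absolute $\delta>0$ such that, for large $n$ and uniformly in $T$, every admissible $g\in U$ with $\operatorname{dev}(g)\le\delta$ has $\operatorname{dev}(g)=O(\tau)$.*

*Proof.* For small $\delta$, the lines $H_t$ increase with $t$ on $|x|\le3$. Also $H_{t-4}\le S_t\le H_{t+4}$ there, whenever these indices exist.

**Step 1: kinks cancel in pairs.** Fix $11\le p\le T-10$. Use coordinates $(x,z)$ with $y=H_p(x)+\mu_pz$, and consider the strip $|x|\le3$, $|z|\le1/4$. Property (Z2) applies to each line of constant $z$ in it.

For $|t-p|\le6$, the lines $H_t$ and $S_t$ become
$$z=t-p+O(\delta)\qquad\text{and}\qquad z=t-p+s_tx+O(\delta),$$
with weights $-1+O(\delta)$ and $1+O(\delta)$. The other pairs and the lids are affine on the strip. The base neurons have bounded coefficients in these coordinates, and their lines avoid the columns.

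Thus $g$ is an affine function plus at most 30 neurons with bounded coefficients. By (Z2), it vanishes within $2\tau$ of each of $(-2,0)$, $(2,0)$ and $(0,1/4)$, so the affine function has bounded coefficients too. Therefore $g$ is $O(1)$-Lipschitz on the strip, and (Z2) gives
$$g(i,z)=O(\tau)\qquad(i\in I,\ |z|\le1/4).\tag{7}$$

Exactly two lines cross this piece of column $i$, both at $z=O(\delta)$. They are $H_p$ and the line $S_t$ with $t+s_ti=p$. By (7), the affine pieces of $g(i,\cdot)$ below and above both crossings have coefficients $O(\tau)$. Subtracting them gives
$$a_t+b_p=O(\tau/\mu_p),\qquad S_t(i)-H_p(i)=O(\tau\mu_p)\qquad(t+s_ti=p).\tag{8}$$

**Step 2: the lattice keeps its shape.** Write $H_p(x)=u_p+v_px$, and let $\Delta^2$ denote the second difference in $p$. Fix $12\le p\le T-11$ and $j\in\{-1,0,1\}$, and let $t=p-j$.

Apply (8) to $S_t$ on the columns $s_t(j-1)$, $s_tj$ and $s_t(j+1)$, where it is paired with $H_{p-1}$, $H_p$ and $H_{p+1}$. Since $S_t$ is affine,
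$$\Delta^2u_p+s_{p-j}\big(j\,\Delta^2v_p+v_{p+1}-v_{p-1}\big)=O(\tau\mu_p).$$
Subtracting the cases $j=\pm1$ bounds $\Delta^2v_p$. Comparing their average with the case $j=0$ bounds $\Delta^2u_p$ and $v_{p+1}-v_{p-1}$. Together with (8), we obtain for $|j|\le1$
$$
\begin{aligned}
H_{p+j}-H_p&=j\mu_p+O(\tau\mu_p),\\
S_p-H_p&=s_p\mu_px+O(\tau\mu_p),\\
a_p+b_{p+j}&=O(\tau/\mu_p).
\end{aligned}\tag{9}
$$

**Step 3: the ends and the base stay in place.** Call a line or weight *pinned* if it is within $O(\tau)$ of its value for $f$. Consider the window $[-3,3]\times[-3,10.75]$ and the five polygonal arcs $x=\gamma_i(y)$ in it, on which $f$ vanishes. This picture does not depend on $n$ or $T$. Pairs with $t>20$ are affine on the window. As in Step 1, now using (Z1), we have $g=O(\tau)$ on the arcs, and the affine pieces of $g$ are bounded.

The vertices of the arcs are their crossings with lines of $f$. Exactly one line passes through each vertex. Indeed, two non-base lines meet in the window only at $x\in\frac12\mathbb Z$, whereas $0<|\gamma_i(y)-i|\le1/8$ for $y<10.5$. At heights in $[10.5,10.75]$, the arcs meet only the highest bottom lid.

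For small $\delta$, the middle third of each edge $e$ lies strictly on the same side of every line of $g$ as of the corresponding line of $f$. Let $f_e$ and $g_e$ be the affine pieces there. Since $f_e$ is nonconstant and vanishes on $e$, we have $g_e=\alpha_ef_e+O(\tau)$ for some scalar $\alpha_e$.

Let $e$ and $e'$ be the edges below and above a vertex $V$. Let $c,h$ be the weight and line of the corresponding neuron of $g$, and $c^*,h^*$ those of $f$. Then
$$c\,(y-h(x))=\alpha_{e'}f_{e'}-\alpha_ef_e+O(\tau),\qquad c^*(y-h^*(x))=f_{e'}-f_e.\tag{10}$$
Evaluating at $V$ shows that $h$ passes within $O(\tau)$ of $V$. So every line with vertices on two arcs is pinned.

The functions $f_e$ and $f_{e'}$ are linearly independent: the lower piece satisfies $|\partial_yf_e|\le|\partial_xf_e|/2$, while $h^*$ has slope at most one in magnitude. For a pinned line, (10) therefore gives
$$\alpha_e=c/c^*+O(\tau),\qquad\alpha_{e'}=c/c^*+O(\tau).\tag{11}$$

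The lines with vertices on two arcs are the bottom lids, $H_1,\dots,H_{10}$ and $S_1,\dots,S_{11}$. The only other vertex belongs to $S_{12}$, on the arc $i=-2$ near height 10. Since $H_1$ crosses all five arcs, (11) gives a number $\alpha$ with two properties, both up to $O(\tau)$. All these pinned lines have $c/c^*=\alpha$, and the lowest edge of each arc has $\alpha_e=\alpha$.

The lowest edges of adjacent arcs are separated only by one base line. Subtracting their affine pieces gives
$$c\,(x-k(y))=\alpha c^*(x-k^*)+O(\tau)$$
on the window, where $c^*,k^*$ belong to the corresponding base neuron of $f$. The normalization of $g$ forces $\alpha=1+O(\tau)$. Hence the weights just considered, the base weights, and the values $k(0)$ are all pinned.

Next, (8) pins $H_{11}$ through $S_{10}(1)$ and $S_9(-2)$. It pins $H_{12}$ through $S_{10}(2)$ and $S_{11}(-1)$, and it pins $b_{11}$ through $a_{10}$. A bounded number of applications of (9) then pins all lines and weights with $t\le20$.

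The mirror argument applies at the top. Each base line is then pinned at heights $0$ and $4n+2$. Being affine, it is pinned on all of $[-4,4n+6]$. So items 1 and 2 of $\operatorname{dev}$ are $O(\tau)$, and so is item 3 for $t\le18$ and $t\ge T-19$.

**Step 4: the lattice keeps its amplitude.** Let $18\le p\le T-17$ and $\kappa=\mu_pa_p$. In the coordinates of Step 1, relations (9) and the pinned base give
$$g(x,0)=F(x)+\kappa\,Q(x,p)+A(x)+O(\tau)$$
for some affine $A$. By (4) and (7),
$$(\kappa-1)q_i+A(i)=O(\tau)\qquad(i\in I).$$
The second difference of $q_i$ is one, and that of $A(i)$ is zero. So $\kappa=1+O(\tau)$. With (9), this bounds item 3 for the remaining indices. ∎

### B.4 Completing the Proof

Fix $n$ so large that $1/n$ and the bound in Lemma 1 are both at most $\delta/2$. Consider a path of admissible planar networks starting at $f$. Let $J$ be the set of times at which the network is in $U$ with $\operatorname{dev}\le\delta/2$. This set contains the initial time, and it is open by Lemma 1.

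It is also closed. For each neuron, consider the product of its output weight and its input weight vector. On $J$, the norms of these products are within fixed factors of one another, the lines have bounded coefficients, and the $\mu_t$ are bounded below. These bounds may depend on $T$, which is fixed. At a limit time, either all the products vanish, or the network is in $U$ with $\operatorname{dev}\le\delta/2$. In the first case the network is constant, and so not admissible.

Thus $J$ contains all times, and all $m$ neurons remain working along the path.

Let $\theta$ represent $f$. Let $\theta'$ represent (5) with $T=4n+2$ and the same $r$, padded with idle neurons. It has at most $8n+13$ working neurons. The dataset depends on $m$ only through $r$.

It remains to separate the inputs. Stretch the $x$-axis until they are at least $10\epsilon$ apart, which is possible because their abscissae are distinct. Embed the plane in $\mathbb R^d$, and let $\theta$ and $\theta'$ ignore the other coordinates. The stretch acts on the parameters by a linear homeomorphism.

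An $l_p$ ball of radius $\epsilon$ projects and pulls back into the square of Appendix B.2, so both networks are $\epsilon$-robust. An $l_p$ ball of radius $\eta$ contains the vertical segment of half-length $\eta$. So every path of $\eta$-robust networks restricts to a path of admissible planar networks.

Finally, $\eta/\epsilon=160(4n+8)\sqrt n/N$. A global rescaling gives any prescribed $\epsilon$, and the theorem holds with $C=160(4n+8)\sqrt n$. ∎
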